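# The Price of Truthfulness in Balanced Semi-Static Bandwidth Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Operators carrying real-time video can improve Quality of Experience (QoE) by exchanging timeslots across regions. George and Joseph proposed a semi-static sharing policy that relies on reports from the operators, and left the design of incentives open. We determine how much of the sharing gain can be guaranteed when arrival rates are private and the quality percentile constraint is inactive. We require that no operator gain by faking its rates, whatever the rates of the others, that none lose by taking part, and that there be no outside subsidy. The benchmark is the best exchange that no operator wishes to scale back. For a fixed number $m$ of operators, $R$ regions and exact long-run balance, the best worst-case fraction of this benchmark is $\Theta(R^{1-m})$. The impossibility allows randomization and arbitrary payments, and holds for the logarithmic quality function of George and Joseph. It concerns ratios, and its instances have small gains. For two operators without payments or idle timeslots, we use other quality functions to show that large gains are lost as well. A policy without payments attains the optimal order when each operator knows its own statistics.

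**Index Terms**—Bandwidth sharing, Quality of Experience, Real-time traffic, Incentives, Lower bounds

## I. Introduction

Real-time video has strict deadlines, so an operator that is short of timeslots in a region cannot wait for its load to fall. It can instead borrow timeslots there and repay them in a region where it has some to spare.

The Adaptive Bandwidth-sharing and Scheduling (ABS) policy of [1] arranges such exchanges with little coordination. It updates the sharing once per hyperperiod, using Lagrange multipliers from the operators' local scheduling problems, and aims at the optimal static sharing. To encourage participation, every two operators must lend each other nearly equal totals. The conclusion of [1] suggests adding rewards or cost sharing to align the operators' interests.

We ask how far this extension can go. An operator can compute its multipliers from invented traffic, so a policy should make this unprofitable. We show that the requirement is expensive even when there is an exchange that is nearly ideal for everyone.

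The cause is the balance constraint, which makes timeslots travel around a ring of operators. Any two neighbors on the ring can bargain over the region in which timeslots pass between them. A truthful policy must reserve capacity for each possible choice, and the numbers of choices multiply around the ring.

### A. Main Contributions

All results assume an inactive percentile constraint and sharing that is fixed before a period's arrivals are seen. The summary below assumes exact balance.

1. For a fixed number $m$ of operators, no truthful, voluntary and self-financing policy guarantees more than an $O(R^{1-m})$ fraction of the gain from an uncontested exchange (Theorem 1). Payments are allowed, all clients have the quality function of [1], and only arrival rates are private. The fraction is exponentially small in $R$ when $m\ge (R+2)/3$.
2. For two operators, no payments and no idle timeslots, we construct quality functions for which large gains are lost too. If the exchange that both operators like best uses $2p$ regions, where $p$ divides $R$, at most a fraction $p/(R-p)$ of its gain can be guaranteed (Theorem 2).
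3. We give a truthful and voluntary policy without payments, for operators that know their own statistics. For fixed $m$, it secures every operator an $\Omega(R^{1-m})$ fraction of its gain from any uncontested exchange (Theorem 3). For two operators, the upper and lower bounds both equal $1/(R-1)$.

### B. Organization of the paper

Section II reviews earlier work and Section III gives the model. Section IV states the impossibility results, and Section V presents the matching policy. Section VI evaluates the bounds and Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. On bandwidth sharing between operators

The policies of [1] and [2] maximize total QoE under a balance constraint and take the operators' information at face value. Strategic operators are studied in [3] through equilibria of repeated games. When the distribution of private information is known, linking many decisions can remove incentive problems [4]. Here the distribution itself is private.

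### B. On truthful exchange

Efficient bilateral trade is in general incompatible with incentives, voluntary participation and budget balance [5]. With a common prior, a constant fraction of the gain is attainable in certain two-sided markets [6]. Dominant-strategy mechanisms for one item are essentially posted prices [7], and they guarantee no constant fraction of the gain [8]. Deterministic strategy-proof exchange of many goods amounts to trading in prespecified proportions [9]. A single deal between two groups is studied in [10].

### C. On choosing among several deals

The closest result is due to Segal-Halevi and Hassidim [11]. In their model, two parties have general utilities over $M$ fixed deals. No randomized truthful mechanism guarantees more than $1/M$ of the gain of the best mutually acceptable deal, and proposing a uniformly random deal attains this.

The two-operator case of Theorem 1 is an analogue of that result, and the two-party step in our Lemma 4 is in the same spirit. Our main contribution is that the loss multiplies over many operators, even with payments. This does not follow by taking $M$ of order $R^{m-1}$ in [11], because an operator in our construction has only $2R$ private parameters and its utility is additive over regions.

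Our policy combines the uniform proposal of [11] with a median-type rule for single-peaked preferences [12] and standard flow decomposition [13]. Appendix B uses the envelope argument familiar from [5] and [7].

## III. System Model

We use the model of [1], with $m\ge2$ operators and $R\ge2$ regions. Each operator owns $T$ divisible timeslots per period in every region.

**Arrivals and quality:** In each period, client $n$ has a packet ($A_n=1$) with probability $\rho_n$. Arrivals and channels are independent across clients and i.i.d. over periods. A packet given $\tau$ timeslots has quality $Q_n(\tau)$, which is increasing, concave and twice differentiable. The function used in the simulations of [1], for channel capacity $c_n$, is

$$Q_n(\tau)=\frac1{0.8}\ln\frac{\tau c_n/T+0.1}{0.4}.\tag{1}$$

**Scheduling:** Each operator schedules its own clients optimally. Holding $x$ timeslots in region $r$ gives operator $i$ the expected QoE

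$$F^i_r(x)=\mathbb E\max\Big\{\sum_n A_nQ_n(\tau_n):\ \tau_n\ge0,\ \sum_n\tau_n\le x\Big\},$$

where the sums run over its clients in that region. This function is concave. We take the quality threshold of [1] low enough that its percentile constraint never binds.

**Information:** A *network* specifies the clients, their quality functions and their channel distributions. It is public. Arrival rates and arrivals are private.

### A. Bandwidth Sharing Model

Operator $j$ assigns $S_r^{j\to i}$ timeslots to operator $i$ in region $r$. In each period,

$$S_r^{j\to i}\ge0,\qquad \sum_i S_r^{j\to i}\le T.\tag{2}$$

Unassigned timeslots are *idle*. The net borrowing of operator $i$ in region $r$ is $z^i_r=\sum_jS_r^{j\to i}-T$.

A *policy* is any protocol, possibly randomized, that sets sharing and payments from the operators' messages. A message may depend on the sender's rates and its past observations. The sharing of a period is fixed before that period's arrivals and channels are seen. This covers semi-static policies with any hyperperiod length $H\ge1$.

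We write $\mathbb E$ also for long-run expected time averages, and put $\bar z=\mathbb Ez$. If these limits do not exist, they are taken along a fixed free ultrafilter. A policy must be balanced:

$$\Big|\mathbb E\sum_r\big(S_r^{j\to i}-S_r^{i\to j}\big)\Big|\le\zeta\qquad\text{for all }i,j.\tag{3}$$

*Exact balance* means $\zeta=0$. The simulations in [1] use $\zeta/T=5\times10^{-5}$.

### B. Incentives

The *gain* and the *net gain* of operator $i$ are

$$v_i=\sum_r\mathbb E\big[F^i_r(T+z^i_r)-F^i_r(T)\big],\qquad u_i=v_i-\pi_i,$$

where $\pi_i\in\mathbb R$ is its mean payment per period. The *total gain* is $\sum_i v_i$.

An operator can *imitate* other arrival rates by running the protocol on simulated traffic. Sharing and payments are then distributed as under the imitated rates, while its gain is computed from its true functions $F^i_r$. A policy is *admissible* if it has the following properties at all arrival rates.

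- **Truthful:** no operator raises its net gain by imitation while the others follow the protocol.
- **Voluntary:** $u_i\ge0$ for every $i$.
- **Self-financing:** $\sum_i\pi_i\ge0$.

## IV. Limits on the QoE Gain

A *trade* is a fixed matrix $z$ with entries at least $-T$ and with zero row and column sums. Every trade is realized by the exactly balanced static sharing $S_r^{j\to i}=(T+z^i_r)/m$. Its total gain is therefore at most that of the optimal static sharing.

Conflicts of interest are already known to defeat truthful mechanisms [8], so we use a benchmark that excludes them. A trade is *uncontested* if

$$\partial^-F^i_r(T+z^i_r)\ \ge\ \partial^+F^i_{r'}(T+z^i_{r'})\qquad\text{whenever } z^i_r>0>z^i_{r'},\tag{4}$$

where $\partial^\pm$ are one-sided derivatives. That is, each operator values the last timeslot it borrows at least as much as the last one it lends.

An uncontested trade is *$\varepsilon$-unanimous* if its total gain is positive and it gives every operator at least $1-\varepsilon$ times the largest gain that any trade could give that operator.

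### A. Policies with Payments

**Theorem 1.** *Let $2\le\ell\le m$, and let $n_1,\dots,n_{\ell-1}$ be positive integers with sum at most $R-1$. For every $\zeta\ge0$ and $\varepsilon\in(0,1)$, there is a network with the following property. For every admissible policy, there are arrival rates and an $\varepsilon$-unanimous trade such that the policy's total gain is at most*

$$\beta=\frac1{n_1n_2\cdots n_{\ell-1}}+\frac{m^3\zeta}{T}+\varepsilon$$

*times the total gain of that trade. The network has two clients per operator and region, constant channels, and the quality function (1).*

The proof is in Appendix A. In particular, for $R\ge3$ and small $\zeta$, no admissible policy can always attain the optimal static sharing.

The instances in Theorem 1 have small gains and include clients with very weak channels. We do not claim a large additive loss for policies with payments.

### B. Policies without Payments

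The next result gives a large loss for two operators when the policy, like ABS, makes no payments.

**Theorem 2.** *Let $m=2$, $\zeta=0$ and $\varepsilon>0$, and let $p<R$ divide $R$. There is a network with the following property. For every admissible policy with no payments and no idle timeslots, there are arrival rates at which:*

1. *all derivatives of the functions $F^i_r$ lie in $[3/4,5/4]$;*
2. *an uncontested trade on $2p$ regions gives each operator the gain $pT/4$, and no trade gives either operator more;*
3. *the policy gives each operator at most $\big(\frac p{R-p}+\varepsilon\big)\frac{pT}4$.*

The proof is in Appendix B. Its quality functions satisfy the assumptions of Section III but are not of the form (1).

## V. Our Proposed Policy: RBS

We now describe *Ring-based Bandwidth Sharing* (RBS). It assumes that each operator knows its own functions $F^i_r$.

**RBS's rings:** A *ring* is a simple cycle in the complete bipartite graph of operators and regions. Label its edges alternately $+1$ and $-1$, in one of the two possible ways. This gives a matrix $C$ with zero row and column sums. Each region lies on

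$$D=\frac12\sum_{\ell=2}^{\min(m,R)}\frac{m!}{(m-\ell)!}\cdot\frac{(R-1)!}{(R-\ell)!}\tag{5}$$

rings. The gain of operator $i$ from running ring $C$ at volume $t\in[-T,T]$ is the concave function

$$\phi^i_C(t)=\sum_r\big[F^i_r(T+tC^i_r)-F^i_r(T)\big].$$

---

**Algorithm 1: Ring-based Bandwidth Sharing (RBS)**

**STEP 1:** For each ring $C$ containing it, operator $i$ reports the smallest interval that contains $0$ and all maximizers of $\phi^i_C$.

**STEP 2:** Intersect the intervals reported for $C$. Let $t_C$ be the right endpoint of the intersection if that is positive, and the left endpoint otherwise.

**STEP 3:** Each region cycles through its $D$ rings, one per hyperperiod. While region $r$ serves ring $C$, set $S_r^{j\to i}=(T+t_CC^i_r)/m$ for all $i,j$.

---

The operators coordinate only once, in Steps 1 and 2. Balance is exact over every $D$ consecutive hyperperiods, though not necessarily within each one.

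### A. Optimality of RBS policy

**Theorem 3.** *In every network, RBS is admissible and exactly balanced, and it uses no payments or idle timeslots. It gives each operator at least $1/D$ times that operator's gain from any uncontested trade.*

The proof is in Appendix C.

For $\zeta=0$, consider the fractions $\gamma$ such that every network has an admissible policy whose total gain, at all arrival rates, is at least $\gamma$ times that of every uncontested trade. Let $\gamma(m,R)$ be their supremum.

**Corollary 1.** *For fixed $m$, $\gamma(m,R)=\Theta(R^{1-m})$ as $R\to\infty$. Moreover, $\gamma(2,R)=1/(R-1)$. If $R\ge4$ and $m\ge(R+2)/3$, then $\gamma(m,R)\le3^{-\lfloor(R-1)/3\rfloor}$.*

*Proof.* Theorem 3 gives $\gamma(m,R)\ge1/D$. Here $D=O(R^{m-1})$ for fixed $m$, and $D=R-1$ for $m=2$. For the matching bounds, apply Theorem 1 with $\ell=m$ and $n_i=\lfloor(R-1)/(m-1)\rfloor$. For the last claim, take $\ell-1=\lfloor(R-1)/3\rfloor$ and $n_i=3$. ∎

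## VI. Performance Evaluation

Table I evaluates Theorems 1 and 3. Its entries are worst-case bounds and do not describe typical traffic.

**Table I: Bounds on the loss factor $1/\gamma(m,R)$**

| Regions | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|
| 10 | 9 | 20 to 243 | 27 to 6,966 |
| 31 | 30 | 225 to 2,700 | 1,000 to 302,940 |
| 100 | 99 | 2,450 to 29,403 | 35,937 to 11,410,146 |

The simulations of [1] use two operators and two regions. Since $\gamma(2,2)=1$, experiments of that size cannot reveal this loss.

On the instances of Theorem 2, RBS runs $p^2$ rings at full volume and keeps at least a fraction $p/(R-1)$ of the gain. That theorem is therefore nearly tight whenever $p$ is small relative to $R$.

## VII. Conclusion

With private arrival rates, exact balance and a fixed number of operators, admissible semi-static policies can guarantee a $\Theta(R^{1-m})$ fraction of the uncontested sharing gain. Self-financing rewards and cost sharing do not improve this order.

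The dependence of the constant on $m$ remains open. So does the effect of a binding percentile constraint, or of weakening truthfulness to a Bayesian requirement.

## Appendix A: Proof of Theorem 1

Suppose that the theorem is false for some choice of its parameters. We first pass to a limit in which gains have a simple form. We then show that the flow around a ring is superadditive in the regions available on each link.

**Types.** Let

$$\psi(z)=\frac z2-T\ln\Big(1+\frac z{2T}\Big).$$

This function is convex, vanishes at $0$, and is positive elsewhere. A *type* of operator $i$ consists of a *stake* $s^i\in[-\frac14,\frac14]^R$ and a vector $\chi^i\in\{0,1\}^R$. Its gain is

$$v_i=\sum_r\big[(1+s^i_r)\bar z^i_r-\chi^i_r\,\mathbb E\psi(z^i_r)\big].\tag{6}$$

Region $r$ is *closed* for $i$ if $\chi^i_r=1$, and *open* otherwise. A *profile* lists one type per operator. Its *size* is $\max_{i,r}|s^i_r|$.

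**Patterns.** Choose disjoint sets of regions $N_1,\dots,N_\ell$, with $|N_i|=n_i$ for $i<\ell$ and $|N_\ell|=1$. The indices $1,\dots,\ell$ are read cyclically. We use only profiles in which:

- each operator $i\le\ell$ is closed outside $N_{i-1}\cup N_i$;
- each operator $i>\ell$ is closed everywhere and has zero stake.

The *flow on link $i$* is $f_i=-\sum_{r\in N_i}\bar z^i_r$. Since $N_\ell$ is a single region, $f_\ell\le T$.

A *pattern* is a tuple $O=(O_1,\dots,O_\ell)$ with $\emptyset\ne O_i\subseteq N_i$. A profile *has pattern $O$* if each operator $i\le\ell$ is open exactly on $O_{i-1}\cup O_i$.

In a *test profile of size $\theta>0$*, the pattern consists of singletons and $s^i=-\theta\mathbf 1_{O_i}$ for each $i\le\ell$.

**Lemma 1.** *There is a rule that assigns to each profile a vector of payments and a distribution of sharing satisfying (2) and (3), with two properties. It is admissible for the gains (6). On every test profile of size $\theta$, its total gain is at least $\beta\ell\theta T$.*

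*Proof.* Up to an additive constant, (1) equals $\frac1{0.8}\ln(\tau+b)$ with $b=0.1T/c_n$. For each integer $B\ge(m+2)T$, define a network in which each operator has two clients in each region. The near client has $b=T$ and the far client has $b=B-T$.

Whenever the near client has a packet, it is optimal to give it all the timeslots, because $1/((m+1)T)\ge1/(B-T)$. Represent the type entries $(s,\chi)$ in a region by the near and far arrival rates

$$\rho=\frac{\chi T}{2B},\qquad \rho'=\frac{1+s-\chi/2}{2(1-\rho)}.$$

Both lie in $[0,1]$, and

$$1.6B\,[F(T+z)-F(T)]=\chi T\ln\Big(1+\frac z{2T}\Big)+\Big(1+s-\frac\chi2\Big)B\ln\Big(1+\frac zB\Big).$$

As $B\to\infty$, this converges to $(1+s)z-\chi\psi(z)$, uniformly over the feasible values of $z$.

Since the theorem is assumed false, each of these networks has an admissible policy that always obtains more than $\beta$ times the total gain of every $\varepsilon$-unanimous trade. Multiply its gains and payments by $1.6B$. The scaled gains are bounded. So are the scaled payments, because $\pi_i\le v_i$ and $\sum_i\pi_i\ge0$.

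For every profile, take the limit of the payments and the weak limit of the sharing distributions, along one free ultrafilter on $B$. Constraints (2) and (3) and admissibility pass to the limit.

Now fix a test profile. Let $z^*$ be the trade in which each operator $i\le\ell$ borrows $T$ in $O_{i-1}$ and lends $T$ in $O_i$. Under (6), this gives each such operator $\theta T$, and no trade gives it more. An operator $i>\ell$ has the same concave function in all regions, so its largest gain from a trade is zero for every $B$. Condition (4) reads

$$\frac1{1+T/B}\ge\frac{1-\theta}{1-T/B},$$

which holds for large $B$. By uniform convergence, $z^*$ is therefore $\varepsilon$-unanimous for all large $B$. Its scaled total gain tends to $\ell\theta T$, which proves the lemma. ∎

We use this rule for the rest of the appendix. Put $\Delta=m^2\zeta/2$.

**Lemma 2.** *At every profile,*

$$0\le\sum_iu_i\le\sum_iv_i\le\sum_is^i\cdot\bar z^i.\tag{7}$$

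*As the size tends to zero, the following hold uniformly over profiles:*

*(a) $\bar z^i_r=o(1)$ if $r$ is closed for $i$;*

*(b) $\bar z^i_r+\bar z^{i+1}_r=o(1)$ if $r\in N_i$;*

*(c) $|f_i-f_j|\le\Delta+o(1)$ for all links $i,j$.*

*Proof.* Let $w_r=-\sum_i\bar z^i_r\ge0$ be the mean number of idle timeslots in region $r$. By (6),

$$\sum_iv_i=\sum_is^i\cdot\bar z^i-\sum_rw_r-\sum_{i,r}\chi^i_r\,\mathbb E\psi(z^i_r).$$

The rule is voluntary and self-financing, so (7) follows. The same identity shows that each $w_r$ and each $\chi^i_r\mathbb E\psi(z^i_r)$ tends to zero with the size. Jensen's inequality then gives (a).

A region in $N_i$ is closed for every operator other than $i$ and $i+1$. Together with $w_r=o(1)$, this gives (b).

The sum $\sum_r\bar z^i_r$ equals operator $i$'s net receipts from the others, minus its own idle timeslots. By (3), its absolute value is at most $(m-1)\zeta+o(1)$. By (a) and (b), it also equals $f_{i-1}-f_i+o(1)$. Any two links are at most $\ell/2$ steps apart, which gives (c). ∎

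**Lemma 3.** *Change the type of operator $i$ without closing any of its open regions. Let its new stake be $\lambda d$, where $d$ is fixed and $\lambda\to0^+$. If the old profile has size $o(\lambda)$, then*

$$d\cdot\bar z^i_{\rm new}\ge d\cdot\bar z^i_{\rm old}-o(1).\tag{8}$$

*If we assume only that operator $i$'s own old stake is $o(\lambda)$, we still have*

$$u_{i,\rm new}\ge\lambda\,d\cdot\bar z^i_{\rm old}-o(\lambda).\tag{9}$$

*Proof.* The new type can imitate the old one, and its penalty terms in (6) are no larger. Hence

$$u_{i,\rm new}\ge u_{i,\rm old}+(\lambda d-s^i_{\rm old})\cdot\bar z^i_{\rm old}.$$

Since $u_{i,\rm old}\ge0$, this gives (9).

If all other stakes are $o(\lambda)$, then (7) and the nonnegativity of the other net gains give $u_{i,\rm new}\le\lambda\,d\cdot\bar z^i_{\rm new}+o(\lambda)$. Combining this with (9) proves (8). ∎

For a pattern $O$, define

$$q(O)=\lim_{\theta\downarrow0}\ \sup\{f_\ell:\ \text{the profile has pattern } O \text{ and size at most }\theta\}.$$

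The limit exists because the supremum is bounded and monotone in $\theta$. Also, $q(O)\le T$.

**Lemma 4.** *Let the patterns $O,O',O''$ agree except on one link $h$, where $O'_h=X$, $O''_h=Y$, and $O_h$ is the disjoint union of $X$ and $Y$. Then*

$$q(O)\ge q(O')+q(O'')-(2\ell-1)\Delta.$$

*Proof.* Fix $\eta\in(0,1)$ and let $\lambda\to0^+$. Define a profile $P$ with pattern $O$ as follows. The two operators on link $h$ have stakes

$$s^h=-\lambda(\mathbf 1_X+\eta\mathbf 1_Y),\qquad s^{h+1}=\lambda(\eta\mathbf 1_X+\mathbf 1_Y).$$

Thus operator $h$ mainly values flow through $X$, and operator $h+1$ mainly values flow through $Y$. The other $\ell-2$ operators on the ring, in a fixed order, have stakes $-\lambda_i\mathbf 1_{N_i}$, where $\lambda_i$ runs through $\lambda^{\ell-1},\lambda^{\ell-2},\dots,\lambda^2$.

We reach $P$ along two paths.

*First path.* Start from a profile with pattern $O'$, size at most $\lambda^\ell$, and $f_\ell\ge q(O')-\lambda$. Give the other $\ell-2$ ring operators their types in $P$, one at a time in the fixed order.

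Each new stake dominates all stakes already present. By (8), changing operator $i$ lowers $f_i$ by at most $o(1)$. We use Lemma 2(c) to pass to link $i$ before each change, and to link $h$ at the end. This gives

$$f_h\ge q(O')-(\ell-1)\Delta-o(1).\tag{10}$$

Next give operator $h+1$ its type in $P$. Both before and after this change, operator $h$ is closed on $N_h\setminus X$. By Lemma 2(a) and (b), at both profiles,

$$(\eta\mathbf 1_X+\mathbf 1_Y)\cdot\bar z^{h+1}=\eta f_h+o(1).$$

Since $\eta$ is fixed, (8) shows that (10) still holds after the change.

Finally give operator $h$ its type in $P$. Just before this change, $-(\mathbf 1_X+\eta\mathbf 1_Y)\cdot\bar z^h=f_h+o(1)$. By (9),

$$u_h(P)\ge\lambda\big[q(O')-(\ell-1)\Delta-o(1)\big].\tag{11}$$

*Second path.* Start instead from pattern $O''$. Change the same $\ell-2$ operators, then operator $h$, and finally operator $h+1$. When $h$ is changed, operator $h+1$ is closed on $N_h\setminus Y$, so $-(\mathbf 1_X+\eta\mathbf 1_Y)\cdot\bar z^h=\eta f_h+o(1)$ before and after. The same argument gives

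$$u_{h+1}(P)\ge\lambda\big[q(O'')-(\ell-1)\Delta-o(1)\big].\tag{12}$$

*Combining the paths.* At $P$, all other stakes are $o(\lambda)$ and all net gains are nonnegative. By (7) and Lemma 2(a) and (b),

$$u_h(P)+u_{h+1}(P)\le\lambda\big[(1+\eta)f_h(P)+o(1)\big].$$

The profile $P$ has pattern $O$ and size $\lambda$. Lemma 2(c) therefore gives $f_h(P)\le q(O)+\Delta+o(1)$. Adding (11) and (12), dividing by $\lambda$ and letting $\lambda\to0$, we get

$$(1+\eta)\big(q(O)+\Delta\big)\ge q(O')+q(O'')-2(\ell-1)\Delta.$$

Letting $\eta\to0$ proves the lemma. ∎

We can now finish the proof. On a test profile of size $\theta\to0$, Lemmas 1 and 2 give

$$\beta\ell\theta T\le\theta\sum_{i=1}^{\ell}\big(f_i+o(1)\big)\le\ell\theta\big(f_\ell+\Delta+o(1)\big).$$

Hence $q(O)\ge\beta T-\Delta$ for each of the $n_1\cdots n_{\ell-1}$ patterns made of singletons.

By Lemma 4, the function $q-(2\ell-1)\Delta$ is superadditive on each link. Split the pattern $(N_1,\dots,N_\ell)$ into singleton patterns, one link at a time. Since $2\ell\Delta\le m^3\zeta$, we obtain

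$$T\ge n_1\cdots n_{\ell-1}\,(\beta T-2\ell\Delta)\ge T+n_1\cdots n_{\ell-1}\,\varepsilon T.$$

This contradiction proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

**The network.** Put $\delta=\varepsilon T/R$ and $\omega(z)=\sqrt{z^2+\delta^2}-\delta$. In each region, each operator has two clients, with quality functions $3\tau-\omega(\tau-T)$ and $2\tau$.

The first function has slope greater than $2$, so that client receives all the timeslots whenever it has a packet. With arrival rates $\rho$ and $\rho'$,

$$F(T+z)-F(T)=\sigma z-\rho\,\omega(z),\qquad \sigma=3\rho+2(1-\rho)\rho'.$$

Every pair $(\sigma,\rho)\in[\frac34,\frac54]\times[0,\frac14]$ can be obtained in this way.

Split the regions into groups $G_0,\dots,G_n$ of size $p$, where $n=R/p-1$. For $\kappa\in[0,\infty)^n$, put $\lambda=1/(4\max(1,\|\kappa\|_\infty))$ and define *type $\kappa$* as follows.

- On $G_0$, $\rho=0$. Operator 1 has $\sigma=1+\lambda$ and operator 2 has $\sigma=1-\lambda$.
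- On $G_j$ with $j\ge1$, either operator has $\sigma=1$ and $\rho=\lambda\kappa_j$.

Without idle timeslots, $z^2=-z^1$. Exact balance gives $\sum_r\bar z^1_r=0$. Suppose operators 1 and 2 act as types $a$ and $b$. Since $\omega$ is even, either operator, if its true type is $\kappa$, gains $\lambda L_{a,b}(\kappa)$, where

$$L_{a,b}(\kappa)=\sum_{r\in G_0}\bar z^1_r-\kappa\cdot y(a,b),\qquad y_j(a,b)=\sum_{r\in G_j}\mathbb E\,\omega(z^1_r).$$

Let $\Phi(\kappa)=L_{\kappa,\kappa}(\kappa)$. Truthfulness for operator 1 and then for operator 2 gives

$$L_{a,b}(\kappa)\le L_{\kappa,b}(\kappa)\le\Phi(\kappa).\tag{13}$$

Thus $\Phi$ is a maximum of affine functions with bounded coefficients. It is convex and Lipschitz, and $\Phi\le pT$.

For $k\ge1$,

$$\sup_z\,[-z-k\omega(z)]=\delta\big(k-\sqrt{k^2-1}\big)\le\delta/k.$$

By balance, the sum over $G_0$ in $L_{a,b}$ equals minus the sum over the other groups. Therefore

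$$\Phi(\kappa)\le\frac{R\delta}{\min_j\kappa_j}\qquad\text{if }\min_j\kappa_j\ge1.\tag{14}$$

Below, $a<b$ means strict inequality in every coordinate.

**Lemma 5.** *If $a<b$, then $L_{a,b}(b)=L_{b,a}(b)=\Phi(b)$.*

*Proof.* Let $w=b-a$. For $e\in\{a,b\}$ and $t\ge0$, put $g_e(t)=L_{e,b+tw}(b+tw)$.

Truthfulness for operator 2 makes $g_e$ convex and Lipschitz, with subgradient $-w\cdot y(e,b+tw)$ at $t$. Voluntary participation, (13) and (14) show that $g_e(t)\to0$ as $t\to\infty$. Hence

$$g_e(0)=\int_0^\infty w\cdot y(e,b+tw)\,dt.$$

Adding operator 1's two truthfulness inequalities between types $a$ and $b$ gives $w\cdot y(a,c)\ge w\cdot y(b,c)$ for every $c$. So $L_{a,b}(b)=g_a(0)\ge g_b(0)=\Phi(b)$, and (13) gives equality. Exchanging the operators proves the other identity. ∎

**Lemma 6.** *With $e_j$ the $j$th unit vector,*

$$\sum_{j=1}^n\Phi(\mathbf 1-e_j)\le\Phi(0)+(n-1)\Phi(\mathbf 1).$$

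*Proof.* Let $0\le a<b<c$, and suppose $\Phi$ is differentiable at $b$ and $c$. By (13) and Lemma 5, $L_{a,b}$ is the tangent plane of $\Phi$ at $b$, and $L_{c,b}$ is its tangent plane at $c$. Operator 1 with type $a$ does not gain by imitating $c$, so

$$\Phi(b)+\nabla\Phi(b)\cdot(a-b)\ \ge\ \Phi(c)+\nabla\Phi(c)\cdot(a-c).\tag{15}$$

A Lipschitz function is differentiable almost everywhere. For any fixed $0\le a<b<c$, inequality (15) therefore holds at $(a+\xi,b+\xi,c+\xi)$ for almost every $\xi>0$. Average over $\xi$ with a smooth density compactly supported in $(0,\nu)^n$. The resulting smooth function $\Phi_\nu$ satisfies (15) for all $0\le a<b<c$.

Take $c=b+tw$ with $w>0$, and differentiate at $t=0^+$. This gives

$$(b-a)^\top\nabla^2\Phi_\nu(b)\,w\ge0.$$

The directions of $b-a$ and $w$ are arbitrary in the positive orthant. So all entries of the Hessian are nonnegative.

It follows that lowering one coordinate raises $\Phi_\nu$ by at least as much when the other coordinates are lower. Lowering the coordinates of $\mathbf 1$ to zero one at a time gives

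$$\Phi_\nu(0)-\Phi_\nu(\mathbf 1)\ge\sum_j\big[\Phi_\nu(\mathbf 1-e_j)-\Phi_\nu(\mathbf 1)\big].$$

Letting $\nu\to0$ proves the lemma. ∎

By Lemma 6 and (14), some $j$ satisfies

$$\Phi(\mathbf 1-e_j)\le\frac{pT}n+R\delta\le\Big(\frac p{R-p}+\varepsilon\Big)pT.$$

Give both operators the type $\mathbf 1-e_j$, for which $\lambda=1/4$. This proves claim 3. Claim 1 holds because $|\omega'|\le1$.

For claim 2, let operator 1 borrow $T$ in each region of $G_0$ and lend $T$ in each region of $G_j$. This trade satisfies (4) and gives each operator $pT/4$. No trade gives either more, since $\sum_{r\in G_0}z^1_r\le pT$ and $\omega\ge0$. ∎

## Appendix C: Proof of Theorem 3

**Feasibility.** The entries of a ring sum to zero in each region, and $|t_C|\le T$. Step 3 therefore satisfies (2) with no idle timeslots, and gives operator $i$ exactly $T+t_CC^i_r$ timeslots.

In $D$ consecutive hyperperiods, each ring is served once in each of its regions. Its entries also sum to zero for each operator. So every operator assigns every other operator exactly $HDRT/m$ timeslots in that time, and (3) holds with $\zeta=0$. The gain of operator $i$ is

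$$v_i=\frac1D\sum_C\phi^i_C(t_C).\tag{16}$$

**Incentives.** Fix a ring $C$ containing $i$. Let $[l,h]$ be the intersection of the other members' intervals, which contains $0$. Whatever $i$ reports, the volume lies in $[l,h]$.

Let $[e,e']$ be the set of maximizers of $\phi^i_C$. An honest report gives:

- the volume $\min(h,e')$ if $e>0$;
- the volume $\max(l,e)$ if $e'<0$;
- a volume in $[e,e']$ otherwise.

In each case, the volume maximizes $\phi^i_C$ on $[l,h]$. By (16), RBS is truthful. It is voluntary because $0\in[l,h]$ and $\phi^i_C(0)=0$. It is self-financing because it makes no payments.

**Gain.** Let $z$ be an uncontested trade. Direct the edge between operator $i$ and region $r$ according to the sign of $z^i_r$. The absolute values of the entries then form a circulation. Repeatedly removing the largest possible multiple of a directed simple cycle gives

$$z=\sum_Ct'_C\,C,$$

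where each $t'_CC^i_r$ is zero or has the sign of $z^i_r$. In particular, $|t'_C|\le T$.

Take a ring with $t'_C\ne0$. By (4) and concavity, each member's function $\phi^i_C$ does not decrease as $t$ moves from $0$ to $t'_C$. So $t'_C$ lies in every member's reported interval. The maximizing property above then gives $\phi^i_C(t_C)\ge\phi^i_C(t'_C)$. This inequality also holds when $t'_C=0$.

A concave function that vanishes at zero is subadditive on arguments of one sign. Applying this in each region gives

$$\sum_C\phi^i_C(t'_C)\ge\sum_r\big[F^i_r(T+z^i_r)-F^i_r(T)\big].$$

Together with (16), this proves Theorem 3. ∎
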